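# Static Prices for Feature-Based Dynamic Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature-based dynamic matching, $n$ heterogeneous customers arrive in sequence and must be assigned to $n$ heterogeneous service providers. Chen, Kanoria, Kumar and Zhang showed that myopic matching can have non-vanishing regret. They obtained near-optimal regret with a centralized policy, SOAR, which simulates the future and solves an assignment problem at every arrival. We show that one fixed price per provider attains the optimal worst-case regret up to logarithmic factors, with each customer taking her favorite remaining provider. The prices make every provider equally likely to be hired last. They depend on the demand distribution and come with a fixed lottery for breaking ties. We obtain them from a fixed-point theorem and give no efficient algorithm for computing them.

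With i.i.d. demand and supply, and for every bounded match quality function, the worst-case regret of these prices is within a factor $O(\log^{3/2}n)$ of that of a clairvoyant planner. For dot-product and distance-based quality on bounded sets, they match the worst-case rates of SOAR within a factor $O(\sqrt{\log n})$. The underlying bound also covers arbitrary supply, an outside option, and independent non-identical customers in random order. It rests on an ordinal inequality: a provider with even a polynomially small chance of remaining until the end is envied by few customers.

**Keywords:** matching markets, dynamic matching, posted prices, regret analysis, concentration of measure

## 1 Introduction

A platform for home services, lodging or freelance work can choose every match itself, or it can list providers at posted prices and let customers choose. Posted prices are simple to run and give customers no reason to misreport. However, a customer choosing for herself does nothing to preserve valuable supply for later arrivals. If every provider is different, a static price also cannot rely on demand averaging out over many copies of the same good.

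Chen, Kanoria, Kumar and Zhang [2023], henceforth CKKZ, study the centralized design. Customers and providers have features $X$ and $Y$, and a match generates quality $\varphi(X,Y)$. Their policy SOAR re-optimizes at every arrival against a simulated future. For dot-product quality in dimension $d$, it has regret $\tilde O(n^{-(2/d\,\wedge\,1/2)})$ per match, which is optimal in the worst case. Greedy matching can have constant regret. This leaves open how much of the machinery is needed:

*Must a platform react to the state of the market to attain the optimal regret rates, or can it post one list of prices and leave the choices to customers?*

We show that, for worst-case rates and up to logarithmic factors, one list of prices is enough for every bounded quality function.

### 1.1 Main Contribution

(*i*) *A pricing principle.* Market-clearing prices of the fluid relaxation can lose a constant per match, even when they are unique up to a common shift (Proposition 1). We calibrate prices to the end of the actual sequential process instead. In a balanced market, *equal-survival prices* (ESP) make every provider equally likely to be hired last. They always exist, together with a state-independent lottery for ties (Proposition 2).

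(*ii*) *A framework for analyzing greedy choice.* Let independent customers with arbitrary preferences arrive in random order and choose among $m$ providers. Suppose each provider has probability at least $1/\mathrm{poly}(m)$ of being available to the last customer. Then, in expectation, the most envied provider is envied by only $O(\delta^{-1}\log m)$ customers during the first $1-\delta$ fraction of the horizon (Theorem 1). No geometry or symmetry is assumed.

(*iii*) *Near-optimal worst-case regret.* We turn low envy into a welfare bound (Theorem 2). In the model of CKKZ, the worst-case regret of ESP is within $O(\log^{3/2}n)$ of that of the hindsight optimum, for every bounded $\varphi$ (Theorem 3). For the quality functions studied by CKKZ, the gap to SOAR's worst-case rates is $O(\sqrt{\log n})$ (Corollary 1 and Table 1). With an outside option and quality $1-\|x-y\|^p$, where $1\le p\le2$ and $d>2p$, the worst-case loss of the best static prices has exact order $(\log n/n)^{p/d}$ (Proposition 3).

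(*iv*) *Prices that need no knowledge.* In the model of CKKZ, i.i.d. uniformly random prices on a suitable interval have vanishing regret on every instance with quality in $[0,1]$ (Theorem 4). They require no computation, but the rate we prove for them is slower.

**Table 1.** Regret for $\varphi(X,Y)=\langle X,Y\rangle$ with arbitrary boundedly supported demand and supply distributions.

| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Worst-case lower bound (CKKZ) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/d}$ |
| SOAR (CKKZ) | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-2/d}$ |
| ESP (this work) | $(\log n/n)^{1/2}$ | $n^{-1/2}\log^{3/2}n$ | $(\log n/n)^{2/d}$ |
| Random prices (this work) | $n^{-1/4}$ | $n^{-1/4}\log n$ | $n^{-2/(d+4)}$ |

Our optimality statements concern the worst case over distributions. We do not recover the faster rates that SOAR attains for smooth distributions when $d\le3$.

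### 1.2 Related Literature

**Dynamic Matching by Re-optimization.** SOAR and the Fair-Bias algorithm of Gupta et al. [2019] re-solve an optimization problem so that the remaining supply stays uniformly random. This approach has been extended to adversarial supply [Yang and Yu, 2024] and to unknown demand distributions [Harada, 2026]. Constant competitive ratios are now known for general metrics [Fakcharoenphol et al., 2026]. In these policies, the way providers are compared changes with the state. In ours, each customer has a fixed ranking.

**Greedy Matching.** Akbarpour et al. [2021] and Balkanski et al. [2022] analyze Greedy on the line. Closest to our analysis is Yang and Yu [2026], who treat uniform demand and supply in every fixed dimension. They combine the stability of greedy choice with the Efron–Stein inequality and the symmetry of the torus. The same monotonicity appears in the analysis of quadratic probing by Hu et al. [2026]. Our Lemma 1 is a form of this known property. Our contribution is to replace symmetry by a weak condition that prices can always enforce.

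**Posted Prices.** Static prices guarantee half of the optimal welfare [Feldman et al., 2015], and time-varying prices guarantee $1-1/e$ in random order [Ehsani et al., 2018]. The static-price guarantees approaching one that we know of require many copies of each good [Hajiaghayi et al., 2007; Chawla et al., 2020] or hazard-rate assumptions [Braun et al., 2021]. Under adversarial order, Chawla et al. [2025] and Huang [2026] prove limitations of static prices even with multiple copies. Hsu et al. [2016] and Cohen-Addad et al. [2016] study when Walrasian prices coordinate buyers. Theorem 4 uses the random-price view of the Ranking algorithm [Karp et al., 1990; Devanur et al., 2013; Eden et al., 2018].

**Concentration and Empirical Optimal Transport.** Lemma 2 is a variant of the product-space inequalities of Talagrand [1995], proved by his induction method. Offline rates for smooth costs are due to Manole and Niles-Weed [2021] and Hundrieser et al. [2022]. Our isolation number is analogous to the fat-shattering dimension, and the bound in Theorem 2 has the form of Dudley's entropy integral.

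### 1.3 Notation

Logarithms are natural. We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean.

### 1.4 Organization

Section 2 gives the model. Section 3 introduces ESP and proves the envy bound. Section 4 derives the regret bounds, Section 5 treats random prices, and Section 6 concludes. Deferred proofs are in the appendix.

## 2 Model

There are $m\ge2$ providers with known features $Y_1,\dots,Y_m\in\mathcal Y$. There are $n$ customers with independent features $X_i\sim P_i$ in $\mathcal X$, who arrive in a uniformly random order. Matching customer $i$ with provider $j$ yields $V_{ij}=\varphi(X_i,Y_j)$ and removes the provider. The function $\varphi$ is measurable and, unless stated otherwise, takes values in $[0,1]$.

We consider two regimes.

- In the *compulsory* regime, $m\ge n$ and every customer must be matched.
- In the *voluntary* regime, $m$ is arbitrary and there is also an outside option. It has quality zero and price zero, and never runs out.

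An *option* is a provider or, in the voluntary regime, the outside option.

**Static price policies.** The platform fixes prices $q_1,\dots,q_m$ before anyone arrives. Customer $i$ has a strict ranking $R_i$ of the options, consistent with her surpluses $V_{ij}-q_j$, and takes her highest-ranked available option. Ties are resolved by an independent lottery whose law is fixed along with the prices and depends only on $X_i$ and $P_i$.

The lottery is often irrelevant. For example, ties have probability zero in the compulsory regime with dot-product quality, distinct provider features and absolutely continuous demand.

**Benchmarks.** The *fluid value* is
$$F=\sup_\sigma\ \mathbb E\sum_{i=1}^nV_{i\sigma(i)},$$
where $\sigma$ ranges over random maps from customers to options that use each provider at most once in expectation. The map may depend on all the customers' features, so $F$ is at least the expected hindsight optimum. The *loss* of a policy $\pi$ is
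$$\mathrm{Loss}_n(\pi)=\frac1n\Big(F-\mathbb E[\text{total quality under }\pi]\Big).$$

The *base model* is that of CKKZ. It is the compulsory regime with $m=n$, $P_i=P$, and provider features drawn i.i.d. from $Q$. Prices may depend on the realized supply.

Let $U_n(\pi)$ and $U_n^{\mathsf H}$ be the expected quality per match under $\pi$ and in hindsight. CKKZ (Lemma A.1) show that $U_n^{\mathsf H}$ increases to a limit $U_\infty$. They define
$$\mathrm{Reg}_n(\pi)=U_\infty-U_n(\pi),\qquad \mathrm{Reg}_n(\text{H-OPT})=U_\infty-U_n^{\mathsf H}.$$
Averaging over the supply gives, for every policy,
$$\mathrm{Reg}_n(\text{H-OPT})\le \mathrm{Reg}_n(\pi)\le \mathrm{Reg}_n(\text{H-OPT})+\mathbb E\,\mathrm{Loss}_n(\pi).\tag{1}$$

## 3 ESP: Algorithmic Principle and Performance Analysis

### 3.1 Insufficiency of Fluid Prices

*Fluid prices* are optimal dual variables for the supply constraints in the definition of $F$. They balance customers' first choices in expectation. When providers are unique, many customers find their first choice gone, and fluid prices do not control where these customers turn.

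**Proposition 1 (Failure of fluid prices).** *For every even $n$, there is a compulsory market with $m=n$, i.i.d. customers, uniformly bounded features in $\mathbb R^3$ and $\varphi(x,y)=\langle x,y\rangle$ with the following property. Fluid prices are unique up to a common shift, and they have $\mathrm{Loss}_n\ge0.02$ under every tie-breaking lottery.*

The proof is in Appendix A. On the same markets, ESP has loss $O(\sqrt{\log n/n})$ by Corollary 1.

### 3.2 The Equal-Survival Prices (ESP) Principle

#### 3.2.1 Policy Description

A provider *survives* if it is still available when the last customer arrives. Let $a_j$ be the probability that provider $j$ survives.

**Definition 1.** A static price policy is an *ESP policy* if $q\in[0,1]^m$ and, for every $j$,
$$a_j\ge\frac1m,\qquad\text{with equality whenever }q_j>0.$$

In the base model exactly one provider survives. Every provider is then hired last with probability exactly $1/n$.

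**Proposition 2 (Existence).** *Every market, in either regime, has an ESP policy. It can be chosen measurably in the supply.*

The proof applies Brouwer's theorem and is given in Appendix B.

#### 3.2.2 Meta Performance Analysis

Generate the arrival order from i.i.d. times $T_i\sim\mathrm{Uniform}[0,1]$. These are a device for the analysis and are not used by the policy.

A customer *envies* provider $j$ if she ranks $j$ above the option she takes. Let $Z_j(s)$ be the number of customers with $T_i\le s$ who envy $j$.

**Theorem 1 (Survival bounds envy).** *Let the rankings $R_1,\dots,R_n$ be independent, with arbitrary laws, and independent of the arrival times. If $a=\min_ja_j>0$, then in either regime and for every $s\in[0,1)$,*
$$\mathbb E\max_jZ_j(s)\le\frac{7\log(m/a)}{1-s}.$$
*Under ESP the right side is at most $14\log m/(1-s)$.*

The hypothesis concerns a rare event, while the conclusion concerns typical behavior. To connect them, we show that after random thinning, a typical list of arrivals is almost contained in some list in which $j$ survives.

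For a list $C$ of rankings, let $S(C)$ be the set of options left after serving $C$ in order.

**Lemma 1 (Stability).** *If deleting at most $r$ entries from $C'$ gives a subsequence of $C$, then $|S(C)\setminus S(C')|\le r$.*

*Proof.* Run the two lists in parallel, processing common entries simultaneously. Let $S$ and $S'$ be the current available sets, and put $D=S\setminus S'$. An entry appearing only in $C$ cannot enlarge $D$. An entry appearing only in $C'$ enlarges it by at most one.

Suppose a common entry takes $j$ from $S$ and $j'$ from $S'$. Only $j'$ can enter $D$, and this requires $j'\in S$ and $j\ne j'$. In that case $j$ is ranked above $j'$, so $j\notin S'$. Hence $j$ was in $D$ and now leaves it, and $|D|$ does not increase. ∎

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product probability measure. For an event $A$ and a set of indices $I$, put
$$d_I(\omega,A)=\min_{\omega^*\in A}\big|\{i\in I:\omega_i\ne\omega_i^*\}\big|.$$
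We use only events described by finitely many discrete conditions and linear inequalities, so all sections and projections below are measurable.

**Lemma 2 (Thinning inequality).** *Let $\omega\sim\mu$. Independently, let $I$ contain each index independently with probability $\kappa\in(0,1)$. If $\mu(A)>0$, then*
$$\mathbb E\,\kappa^{-d_I(\omega,A)}\le\frac1{\mu(A)}.$$

*Proof.* We induct on $n$, the case $n=0$ being trivial. Let $B$ be the projection of $A$ on the first $n-1$ coordinates, and let $A_x\subseteq B$ be its section at $\omega_n=x$. Writing $\mu$ also for the marginal, set $g(x)=\mu(A_x)/\mu(B)\in[0,1]$. Its mean is $\bar g=\mu(A)/\mu(B)$.

If $n\notin I$, the distance equals the distance of the first $n-1$ coordinates to $B$. If $n\in I$, it is at most their distance to $A_{\omega_n}$, and also at most one plus their distance to $B$. By induction,
$$\mathbb E\,\kappa^{-d_I(\omega,A)}\le\frac1{\mu(B)}\Big(1-\kappa+\kappa\int\frac1\kappa\wedge\frac1{g(x)}\,d\mu_n(x)\Big).$$
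Checking the cases $g\ge\kappa$ and $g<\kappa$ shows that $\kappa^{-1}\wedge g^{-1}\le1+(1-g)/\kappa$. The bracket is therefore at most $2-\bar g\le1/\bar g$. ∎

Let $N_j(s)$ count the customers with $T_i>s$ who rank $j$ strictly above every option available at time $s$. In particular, $N_j(s)=0$ while $j$ is available.

**Lemma 3.** *For every $j$ with $a_j>0$ and every $s\in[0,1)$,*
$$\mathbb E\exp\Big(\frac{1-s}4N_j(s)\Big)\le\frac1{a_j}.$$

*Proof.* Let $\omega_i=(T_i,R_i)$. Let $A$ be the set of configurations with distinct times in which $j$ survives, so that $\mu(A)=a_j$. Put $\kappa=(1+s)/2$ and $\tau=s/\kappa<1$, and draw $I$ as in Lemma 2.

Call $i\in I$ *early* if $T_i\le\tau$, and *late* otherwise. Let $S'$ be the set of options left after serving only the early customers. Let $W$ count the late customers who rank $j$ strictly above every option in $S'$.

*Step 1: $W\le d_I(\omega,A)$.* Fix $\omega^*\in A$. Suppose it differs from $\omega$ on $r_1$ early and $r_2$ late customers. Let $S^*$ be the set available at time $\tau$ when all the customers of $\omega^*$ are served. Lemma 1 gives $|S^*\setminus S'|\le r_1$.

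At least $W-r_2$ of the customers counted by $W$ appear unchanged in $\omega^*$. In that configuration $j$ is available to everyone. Each of these customers therefore takes an option ranked at least as high as $j$, and such an option lies outside $S'$. It lies in $S^*$, because she arrives after $\tau$.

These options are distinct providers, since the outside option, if present, belongs to $S'$. Thus $W-r_2\le r_1$.

*Step 2: the law of $W$.* Each customer is early with probability $\kappa\tau=s$, independently of the others and of the rankings. The early customers are in uniformly random order. Hence the number $N'$ of non-early customers who rank $j$ strictly above all of $S'$ has the same law as $N_j(s)$.

Condition on all rankings, the set of early customers and their times. Each non-early customer is then late independently with probability $(\kappa-s)/(1-s)=1/2$. So $W$ is conditionally $\mathrm{Binomial}(N',1/2)$. Step 1 and Lemma 2 give
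$$\mathbb E\Big(\frac{1+\kappa}{2\kappa}\Big)^{N_j(s)}=\mathbb E\,\kappa^{-W}\le\frac1{a_j}.$$
Finally, $\log\frac{1+\kappa}{2\kappa}\ge\frac{1-\kappa}{1+\kappa}\ge\frac{1-s}4$. ∎

*Proof of Theorem 1.* Jensen's inequality gives $\mathbb E\max_j\xi_j\le\log\sum_j\mathbb Ee^{\xi_j}$ for any random variables $\xi_j$. By Lemma 3,
$$\mathbb E\max_jN_j(r)\le\frac{4\log(m/a)}{1-r}.\tag{2}$$

Use the filtration that reveals all rankings at time zero and each arrival when it occurs. A customer who has not yet arrived does so at rate $1/(1-r)$ at time $r$. The counting process $Z_j$ therefore has compensator
$$H_j(s)=\int_0^s\frac{N_j(r)}{1-r}\,dr.$$
The process $\exp(Z_j-(e-1)H_j)$ is a nonnegative local martingale started at one, so its expectation is at most one. Applying the same maximal inequality and then (2),
$$\mathbb E\max_jZ_j(s)\le\log m+(e-1)\,\mathbb E\max_jH_j(s)\le\log m+4(e-1)\log(m/a)\frac s{1-s}.$$
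Since $4(e-1)<7$, the theorem follows. ∎

## 4 Near-optimal Regret Scaling of ESP

### 4.1 Performance Guarantees for Arbitrary Quality Functions

Suppose many customers fare much worse than in the fluid solution, while no provider is widely envied. Then these customers must want substantially different providers. The next definition measures how many such different wants a quality function allows.

**Definition 2 (Isolation number).** Pairs $(x_1,y_1),\dots,(x_k,y_k)$ in $\mathcal X\times\mathcal Y$ are *$\gamma$-isolated* if there are numbers $u_i,v_i$ with
$$\varphi(x_i,y_i)\ge u_i+v_i+\gamma\quad\text{for all }i,\qquad\varphi(x_i,y_l)\le u_i+v_l\quad\text{for all }i\ne l.$$
For $\gamma>0$, let $\alpha(\gamma)\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of such families.

**Theorem 2.** *In either regime, for arbitrary supply and independent customers in random order, every ESP policy satisfies*
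$$\mathrm{Loss}_n(\mathrm{ESP})\le24\int_0^1\Big(1\wedge\sqrt{\frac{\alpha(\gamma)\log m}n}\Big)\,d\gamma.$$

*Proof.* Denote the integrand by $h(\gamma)$. Fix a map $\sigma$ that is feasible for $F$. Let $u_i$ be the surplus that customer $i$ obtains under ESP, and put
$$e_i=V_{i\sigma(i)}-q_{\sigma(i)}-u_i\le2.$$
The total quality under ESP is $\sum_iu_i+\sum_{j\text{ hired}}q_j$. Moreover, $\mathbb E\sum_iq_{\sigma(i)}\le\sum_jq_j$. A provider who is never hired survives, so $\sum_jq_j\,\mathbb P(j\text{ is never hired})\le1$. Consequently,
$$\mathbb E\sum_iV_{i\sigma(i)}-\mathbb E[\text{total quality}]\le1+\int_0^2\mathbb E\big|\{i:e_i\ge\gamma\}\big|\,d\gamma.\tag{3}$$

Fix $\gamma>0$ and $\delta\in(0,1]$. Let
$$B=\{i:T_i\le1-\delta,\ e_i\ge\gamma\},\qquad Z=\max_jZ_j(1-\delta).$$
For every $l\in B$, the option $\sigma(l)$ is a provider whom $l$ envies. Draw an arc $i\to l$ between distinct members of $B$ if $V_{i\sigma(l)}-q_{\sigma(l)}>u_i$. Such an arc means that $i$ also envies $\sigma(l)$, so all in-degrees are at most $Z-1$.

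If $B$ is nonempty, the underlying undirected graph has average degree at most $2Z-2$. By Turán's theorem, it has an independent set of size at least $|B|/(2Z)$. On that set the pairs $(X_i,Y_{\sigma(i)})$ are $\gamma$-isolated, with witnesses $u_i$ and $v_i=q_{\sigma(i)}$. Hence $|B|\le2Z\alpha(\gamma)$.

By Theorem 1,
$$\mathbb E\big|\{i:e_i\ge\gamma\}\big|\le n\delta+\frac{28\,\alpha(\gamma)\log m}\delta.$$
Take $\delta=\sqrt{28\alpha(\gamma)\log m/n}$ if this is at most one, and use the trivial bound $n$ otherwise. In both cases the expectation is at most $11\,n\,h(\gamma)$.

Since $h$ is nonincreasing, (3) gives $\mathrm{Loss}_n\le1/n+22\int_0^1h$. Finally, $h\ge\sqrt{(\log2)/n}\ge1/(2n)$. ∎

Isolated families are also hard instances for a clairvoyant planner, and this gives our main result. Define
$$\mathcal R_n(\varphi)=\sup_{P,Q}\ \mathrm{Reg}_n(\text{H-OPT}).$$
By (1), no policy has worst-case regret below $\mathcal R_n(\varphi)$.

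**Theorem 3 (Static prices are nearly minimax optimal).** *There is an absolute constant $C$ with the following property. In the base model, for every bounded measurable $\varphi$, all $P$ and $Q$, and every $n\ge2$, there is a static price policy $\pi$ under which each provider is hired last with probability $1/n$ and*
$$\mathrm{Reg}_n(\pi)\le C(\log n)^{3/2}\,\mathcal R_n(\varphi).$$

The proof is in Appendix C. The theorem needs no continuity, no bound on dimension, and no analogue of the regular scaling condition of CKKZ.

**Remark 1 (Approximate calibration).** The proof of Theorem 2 uses only that $q\in[0,1]^m$, that $\min_ja_j\ge m^{-O(1)}$, and that $\sum_jq_ja_j=O(1)$. Any policy with these properties satisfies the same bound with another constant. The properties can be tested by simulating polynomially many markets.

### 4.2 Performance Guarantees for the $-\|X-Y\|^p$ and $\langle X,Y\rangle$ Quality Functions

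**Assumption 1.** The set $\mathcal Y$ lies in the unit ball of $\mathbb R^d$. There are $\theta\in[1,2]$, $\Lambda\ge1$ and vectors $g(x,y)$ of norm at most $\Lambda$ such that, for all $x,y,y'$,
$$\varphi(x,y')\ge\varphi(x,y)+\langle g(x,y),y'-y\rangle-\Lambda\|y'-y\|^\theta.$$

Nothing is assumed about the dimension of the customers' features. After rescaling, on bounded sets, the assumption holds with $\theta=2$ for the dot product and for polynomial kernels. It holds with $\theta=p\wedge2$ for $-\|x-y\|^p$: take $g=0$ if $p=1$, and the gradient in $y$ if $p>1$.

**Corollary 1.** *Suppose Assumption 1 holds and $\rho=(\log m)/n\le1/2$. There is $C=C(d,\theta,\Lambda)$ such that, in either regime,*
$$\mathrm{Loss}_n(\mathrm{ESP})\le\begin{cases}C\rho^{1/2},&d<2\theta,\\ C\rho^{1/2}\log(1/\rho),&d=2\theta,\\ C\rho^{\theta/d},&d>2\theta.\end{cases}$$
*In the base model with boundedly supported $P$ and $Q$, the same orders bound $\mathrm{Reg}_n(\mathrm{ESP})$ for $-\|x-y\|^p$ (with $\theta=p\wedge2$) and for $\langle x,y\rangle$ (with $\theta=2$). The constants may then also depend on $P$, $Q$ and $p$.*

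The proof is in Appendix D. In the voluntary regime, the logarithm in the third case cannot be removed by any choice of static prices.

**Proposition 3 (The logarithm is necessary).** *Fix $p\in[1,2]$ and $d>2p$. Let $\varphi(x,y)=1-\|x-y\|^p$ on a $d$-dimensional cube of diameter one. There is $c>0$ such that, for all large $n$, some voluntary market with i.i.d. customers and $m\le n$ has the following property. Every static price policy falls short of the expected hindsight optimum by at least $c(\log n/n)^{p/d}$ per customer.*

The proof is in Appendix E. Together with Corollary 1, it shows that ESP is worst-case optimal among static price policies for this class of markets, up to a constant factor.

## 5 Static Prices without Distributional Knowledge

ESP must be calibrated to demand. If a slower rate is acceptable, no calibration is needed in the base model.

**Theorem 4 (Random prices).** *In the base model with $\varphi\in[0,1]$, fix an integer $1\le w<n$. Let $\pi$ post prices drawn i.i.d. from $\mathrm{Uniform}[0,\sqrt{n/w}]$. Then*
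$$\mathrm{Reg}_n(\pi)\le\mathrm{Reg}_w(\text{H-OPT})+3\sqrt{w/n}.$$
*In particular, $w=\lfloor\sqrt n\rfloor$ gives vanishing regret for every $P$, $Q$ and $\varphi$.*

The proof is in Appendix F. Intuitively, heavy demand for one kind of provider uses up the cheap providers of that kind. Their effective price then rises although no posted price changes. The last row of Table 1 follows by taking $w$ of order $n^{1/2}$ for $d\le4$ and $n^{d/(d+4)}$ for $d\ge5$.

## 6 Conclusion and Future Research

In feature-based dynamic matching, the foresight needed for near-optimal worst-case regret can be stored in one number per provider. It suffices to equalize the chance of being hired last. That condition bounds envy throughout the horizon, and low envy in turn bounds the loss of welfare.

Three questions remain open. The first is whether prices satisfying Remark 1 can be found in polynomial time. The second is the optimal rate of static prices for smooth distributions when $d\le3$, where SOAR's guarantee is stronger than ours. The third is what static prices can achieve when non-identical customers arrive in a fixed order, since Step 2 of Lemma 3 uses random order.

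# Appendix

## A Proof of Proposition 1

Let $n=2k$. There are $k$ *generalists* with feature vector $0$, and $k$ *specialists* with feature vectors $(j/k,\,j^2/k^2,\,1)$ for $j=1,\dots,k$. The customer types are listed below. We have subtracted $1/(2k^2)$ from all qualities of each type $l$, which changes neither choices nor loss.

| Type | Probability | Features | Specialist $j$ | Generalist |
|---|---|---|---|---|
| $l=1,\dots,k$ | $0.9/n$ each | $(2l/k,\,-1,\,1/(2k^2)-l^2/k^2)$ | $-(j-l)^2/k^2$ | $-1/(2k^2)$ |
| G | $0.45$ | $(0,0,-1)$ | $-1$ | $0$ |
| U | $0.1$ | $0$ | $0$ | $0$ |

Send type $l$ to specialist $l$, spread type G evenly over the generalists, and spread type U evenly over all providers. This uses each provider once in expectation and has value zero. It is optimal because no quality is positive, so $F=0$. By complementary slackness, type U is indifferent among all providers at any fluid prices. Hence all fluid prices are equal.

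At equal prices, as long as a generalist remains, specialist $l$ can be taken only by type $l$ or type U. Let $K$ be the number of specialists left when the last generalist is hired. Then $K$ is at least the number of types $l$ that never appear, minus the number of type U customers. Since $(1-0.9/n)^n\ge0.3$ for $n\ge2$,
$$\mathbb EK\ge0.3k-0.1n=0.05n.$$
The last generalist is hired at a stopping time, and $K$ customers arrive afterwards. Each is of type G with conditional probability $0.45$, and then has quality $-1$. Therefore $\mathrm{Loss}_n\ge0.45\cdot0.05>0.02$. ∎

## B Proof of Proposition 2

*A perturbed market.* Fix $\eta\in(0,1)$ and put $\varepsilon=(1-\eta)/m$. Let each customer rank options by surplus plus an independent $\mathrm{Uniform}[0,\eta]$ perturbation for each option. Ties have probability zero, so each $a_j(q)$ is continuous in $q$.

By Brouwer's theorem, the map
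$$q_j\mapsto3\wedge\big(q_j+\varepsilon-a_j(q)\big)_+$$
has a fixed point in $[0,3]^m$. At this point, $q_j>0$ implies $a_j\le\varepsilon$, and $q_j<3$ implies $a_j\ge\varepsilon$.

Suppose that $q_j>1+\eta$ for some $j$. Then everyone ranks $j$ below every option of price zero.

- In the voluntary regime this gives $a_j=1$, a contradiction.
- In the compulsory regime, either $j$ survives or it is hired after all providers of price zero are gone. Some provider always survives, so in both cases a provider of positive price survives. Thus $1\le\sum_{l:q_l>0}a_l\le m\varepsilon<1$, again a contradiction.

Hence $q\in[0,1+\eta]^m$ and $a_j\ge\varepsilon$ for all $j$, with equality if $q_j>0$.

*Removing the perturbation.* Write $V_i=(V_{ij})_{j\le m}$. By compactness, we can let $\eta\to0$ along a sequence on which the prices converge and the law of each pair $(V_i,R_i)$ converges weakly.

The marginal law of $V_i$ is unchanged. For every $\zeta>0$, consistency of $R_i$ with the limiting surpluses up to error $\zeta$ is a closed condition, and it eventually holds with probability one. The limiting ranking is therefore exactly consistent. Its conditional law given $V_i$ defines the tie-breaking lottery, and customers with the same $P_i$ receive the same lottery.

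Each $a_j$ is a polynomial in the probabilities of the customers' rankings, so it converges as well. A positive limiting price is eventually positive along the sequence. The limit thus satisfies Definition 1.

*Measurability.* The tuples consisting of the laws of the $V_i$, the prices, and the joint laws of the $(V_i,R_i)$ that satisfy these conditions form a compact set. A Borel selection as a function of the laws of the $V_i$ therefore exists, by the Kuratowski–Ryll-Nardzewski theorem. These laws depend measurably on the supply. ∎

## C Proof of Theorem 3

**Lemma C.1.** *If there are $k$ pairs that are $\gamma$-isolated, with $2\le k\le n$, then $\mathcal R_n(\varphi)\ge\frac\gamma4\sqrt{k/n}$.*

*Proof.* Adding the inequalities in Definition 2 gives, for $i\ne l$,
$$\varphi(x_i,y_i)+\varphi(x_l,y_l)-\varphi(x_i,y_l)-\varphi(x_l,y_i)\ge2\gamma.\tag{4}$$
In particular, the $x_i$ are distinct, and so are the $y_i$. Let $P$ and $Q$ be uniform on these points.

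Increase each $u_i$ until its diagonal inequality is an equality. Then subtract $u_i+v_l+\gamma$ from $\varphi(x_i,y_l)$, which does not change regret. Diagonal matches now have quality zero and all others at most $-\gamma$. By the law of large numbers, $U_\infty=0$.

Let $W_i$ be the number of customers at $x_i$ minus the number of providers at $y_i$. Every perfect matching has at least $\frac12\sum_i|W_i|$ off-diagonal matches.

Each $W_i$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $v=\frac{2n}k(1-\frac1k)\ge n/k\ge1$, and $\mathbb EW_i^4\le v+3v^2\le4v^2$. Hölder's inequality gives
$$\mathbb E|W_i|\ge\frac{v^{3/2}}{(\mathbb EW_i^4)^{1/2}}\ge\frac12\sqrt{n/k}.$$
Summing over $i$ proves the lemma. ∎

*Proof of Theorem 3.* Let
$$D=\sup_{x,x',y,y'}\big[\varphi(x,y)+\varphi(x',y')-\varphi(x,y')-\varphi(x',y)\big],$$
and fix $(x_0,y_0)$. If $D=0$, then $\varphi$ is a sum of a function of $x$ and a function of $y$, and every policy has zero regret. The prices $q_j=\varphi(x_0,Y_j)$ with uniform tie-breaking then suffice.

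If $D>0$, put
$$\tilde\varphi(x,y)=\frac12+\frac{\varphi(x,y)-\varphi(x,y_0)-\varphi(x_0,y)+\varphi(x_0,y_0)}{2D}\in[0,1].$$
Passing to $\tilde\varphi$ divides all regrets by $2D$. Prices $\tilde q_j$ for $\tilde\varphi$ induce the same preferences as prices $2D\tilde q_j+\varphi(x_0,Y_j)$ for $\varphi$. We may therefore assume that $\varphi\in[0,1]$ and $D=1/2$, and take $\pi$ to be ESP.

We claim that $\alpha(\gamma)\ge2$ for $\gamma\le1/5$. Choose two pairs satisfying (4), and write $\varphi_{il}=\varphi(x_i,y_l)$. The witnesses
$$u_1=\varphi_{11}-\gamma,\quad v_1=0,\quad u_2=\varphi_{21},\quad v_2=\varphi_{12}-u_1$$
show that they are $\gamma$-isolated.

Apply Lemma C.1 with $k=\alpha(\gamma)\wedge n$. For $\gamma\le1/5$, the integrand in Theorem 2 satisfies
$$h(\gamma)\le\sqrt{2\log n}\,\sqrt{k/n}\le\frac{4\sqrt{2\log n}}\gamma\,\mathcal R_n(\varphi).$$
Use the monotonicity of $h$ and split the integral at $1/(5n)$:
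$$\int_0^1h\le5\int_0^{1/5}h\le\frac1n+20\sqrt2\,(\log n)^{3/2}\,\mathcal R_n(\varphi).$$
Lemma C.1 with $k=2$ and $\gamma=1/5$ gives $1/n\le20\,\mathcal R_n(\varphi)$. Theorem 2 and (1) complete the proof. ∎

## D Proof of Corollary 1

We first show that $\alpha(\gamma)\le(25\Lambda/\gamma)^{d/\theta}$ for $\gamma\le1$. The argument adapts the parametrization of monotone sets due to Minty [1962].

Take $\gamma$-isolated pairs and put $g_i=g(x_i,y_i)$. By (4) and Assumption 1, for $i\ne l$,
$$2\gamma\le\langle g_i-g_l,y_i-y_l\rangle+2\Lambda\|y_i-y_l\|^\theta.$$
Let $\ell=(\gamma/(2\Lambda))^{1/\theta}\le1$. For $r\ge0$ we have $2\Lambda r^\theta=\gamma(r/\ell)^\theta\le\gamma+\gamma r^2/\ell^2$. With $z_i=y_i/\ell+\ell g_i/(2\gamma)$, it follows that
$$1\le\frac{\langle g_i-g_l,y_i-y_l\rangle}\gamma+\frac{\|y_i-y_l\|^2}{\ell^2}\le\|z_i-z_l\|^2.$$
Also, $\|z_i\|\le1/\ell+\ell^{1-\theta}/4\le5/(4\ell)$. Comparing volumes, the number of pairs is at most
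$$\Big(1+\frac5{2\ell}\Big)^d\le\Big(\frac7{2\ell}\Big)^d\le\Big(\frac{25\Lambda}\gamma\Big)^{d/\theta}.$$

Put $\gamma_0=25\Lambda\rho^{\theta/d}$ and $b=d/(2\theta)$. The integrand in Theorem 2 is at most $1\wedge(\gamma_0/\gamma)^b$. Its integral over $[0,1]$ is at most
$$\frac{\gamma_0^b}{1-b}\ \text{ if }b<1,\qquad\gamma_0\big(1+(\log(1/\gamma_0))_+\big)\ \text{ if }b=1,\qquad\frac{b\,\gamma_0}{b-1}\ \text{ if }b>1.$$
This proves the loss bounds.

For the base model, Theorem 2 and Corollary 3 of CKKZ bound $\mathrm{Reg}_n(\mathrm{SOAR})$, and hence $\mathrm{Reg}_n(\text{H-OPT})$. In the three cases their bounds are $O(n^{-1/2})$, $O(n^{-1/2}\log n)$ and $O(n^{-\theta/d})$. Now apply (1). ∎

## E Proof of Proposition 3

*The market.* Let
$$G=\Big\lfloor\frac n{16\log n}\Big\rfloor,\qquad M=\Big\lfloor\frac p{16d}\log n\Big\rfloor,\qquad\lambda=\frac nG.$$
Place $G$ sites in the cube at mutual distances at least $3\ell$, where $\ell=c_dG^{-1/d}$ for a small constant $c_d$. Put $M$ providers at each site. Then $m=GM=\Theta(n)$ and $m\le n$.

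Each customer belongs to a uniformly random site. With probability $M/\lambda$ she is *near*, and is located at the site. Otherwise she is located at distance $\ell$ from it.

Let $\Delta=\ell^p=\Theta((\log n/n)^{p/d})$. A match at the customer's own site has quality $1$ if she is near and $1-\Delta$ otherwise. All other matches have quality less than $1-\Delta$.

*The hindsight optimum.* Serve each site's own customers, near customers first. By the Chernoff bound, a site has fewer than $M$ customers with probability at most $e^{-\lambda/8}\le n^{-2}$.

The number $N$ of its near customers has mean $M$ and variance at most $M$. So $\mathbb E[N\wedge M]\ge M-\sqrt M/2\ge M/2$. The expected hindsight optimum is therefore at least
$$(1-\Delta)m+\Delta m/2-1/n.\tag{5}$$

*Static prices.* Fix any static price policy. Let $\lambda_j$ be the expected number of customers of $j$'s site who rank $j$ above the outside option. Call $j$ *cheap* if $\lambda_j\ge4M$, and *dear* otherwise. Let $m'$ be the number of dear providers.

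If $q_j<1-\Delta$, then $\lambda_j=\lambda\ge4M$. A dear provider thus has $q_j\ge1-\Delta$, and no customer from another site accepts it. For large $n$, it is never hired with probability at least
$$(1-4M/n)^n\ge e^{-8M}\ge n^{-p/(2d)}\ge2\Delta.$$

Let $H$ be the expected number of pairs (site, period) such that the site has an available cheap provider at the start of the period. For each such pair, the next customer belongs to that site and hires someone with conditional probability at least $4M/n$. There are at most $m$ hires in total, so $4MH/n\le m$.

The next customer is a near customer of that site with probability $M/n$. The expected number of near customers who hire a cheap provider at their own site is thus at most $MH/n\le m/4$.

Since $\Delta\le1/2$ for large $n$, the expected total quality is at most
$$(1-\Delta)(m-2\Delta m')+\Delta(m'+m/4)\le(1-\Delta)m+\Delta m/4.$$
Comparing with (5) leaves a gap of at least $\Delta m/4-1/n=\Omega(n\Delta)$. ∎

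## F Proof of Theorem 4

Put $M=\sqrt{n/w}$, and number the customers in order of arrival. Ties have probability zero. Let $u_i$ be customer $i$'s surplus, and let $q_{(t)}$ be the $t$-th smallest price.

For $i\le n-1$, let $u_i^{-j}$ be her surplus in the market with provider $j$ removed. For $t\le n-1$, define
$$b_j(t)=\max_{i\le t}\big(V_{ij}-u_i^{-j}\big).$$
This threshold is independent of $q_j$. It has three further properties.

(a) *For $i\le t$, we have $V_{ij}\le u_i+b_j(t)$.* Removing $j$ amounts to adding a first customer who takes $j$. Lemma 1 with $r=0$ therefore gives $u_i\ge u_i^{-j}$.

(b) *If $q_j<b_j(t)$, then $j$ is hired by one of the first $t$ customers.* Otherwise the two markets would agree through period $t$, and some customer would have passed over a strictly better option. It follows that $\sum_j\mathbb P(q_j<b_j(t))\le t$.

(c) *We have $b_j(t)\le1+q_{(t+1)}$.* In the market without $j$, one of the $t+1$ cheapest providers is available to each customer $i\le t$.

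By independence, $\mathbb E\,b_j(t)\le M\,\mathbb P(q_j<b_j(t))+\mathbb E(b_j(t)-M)_+$. Properties (b) and (c) then give
$$\frac1n\sum_j\mathbb E\,b_j(t)\le\frac{Mt}n+\mathbb P\big(q_{(t+1)}>M-1\big).$$

For $w\le t\le n-1$, match customers $t-w+1,\dots,t$ optimally to an independent, uniformly random set of $w$ providers. This matching has expected quality $wU_w^{\mathsf H}$. Applying (a) to its pairs yields
$$\frac1w\sum_{i=t-w+1}^t\mathbb Eu_i\ge U_w^{\mathsf H}-\frac{Mt}n-\mathbb P\big(q_{(t+1)}>M-1\big).$$

Now sum over $t$. On the left, each $\mathbb Eu_i$ has a coefficient in $[0,1]$, and the coefficients sum to $n-w$. On the right, the probabilities sum to at most $n/M$, the expected number of prices above $M-1$. Since $u_i\ge-M$,
$$\sum_{i=1}^n\mathbb Eu_i\ge(n-w)U_w^{\mathsf H}-\frac{Mn}2-\frac nM-Mw.$$
Every provider is hired, so expected payments total $Mn/2$. Adding them and dividing by $n$,
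$$U_n(\pi)\ge U_w^{\mathsf H}-\frac wn-\frac1M-\frac{Mw}n\ge U_w^{\mathsf H}-3\sqrt{w/n}.\qquad∎$$
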